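# Arithmetic Beyond Warded Datalog±: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Warded Bound Datalog$_\mathbb{Z}$ combines existential rules with predicates that store one integer bound. Berent, Nissl and Sallinger obtained P-completeness in data complexity for this language under type-consistent arithmetic. We determine how far wardedness can be relaxed by admitting further rule *shapes*, where a shape records how harmful and dangerous variables are distributed over the body. For rules with one head atom, every set of shapes has one of two outcomes. If all shapes are *multi-warded*, or all non-warded shapes are *monadic*, then fact entailment is P-complete in data and EXPTIME-complete in combined complexity for type-consistent arithmetic, and coNP- and coNEXPTIME-complete for arbitrary linear arithmetic. For every other set of shapes it is undecidable, already for a fixed type-consistent rule set. Multi-warded rules express recursive monotone sums and counts over constants, grouped by invented objects. Both data complexity bounds also hold for shy and for weakly sticky rules, whereas guarded rules lead to undecidability.

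## 1 Introduction

Reasoning over Knowledge Graphs calls for existential rules, which invent unknown objects, and for recursive arithmetic, which computes quantities such as distances or holdings. Berent, Nissl and Sallinger [2022] combined the two in Warded Bound Datalog$_\mathbb{Z}$. Their main result (Theorem 3) states that fact entailment in this language is P-complete in data complexity.

That theorem has two hypotheses. *Wardedness* lets a rule pass on invented objects from only one body atom, which may not be joined with other atoms on such objects. *Type-consistency* restricts the signs of coefficients in linear terms. Both exclude natural rules. A warded rule cannot add two amounts that belong to an invented family and attach the total to that family. A type-consistent rule cannot truncate a value at a capacity.

We weaken both hypotheses. For wardedness, we identify exactly which sets of additional rule shapes preserve decidability.

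**Main Contributions.** The following results concern fact entailment for rules with one head atom and at most one numeric argument per predicate.

- We prove *P-completeness in data complexity* for two proper extensions of wardedness, by multi-warded and by monadic rules. The arithmetic may be type-consistent with additional caps. The combined complexity is EXPTIME-complete.
- We prove a *dichotomy*. Any set of shapes contained in neither extension makes entailment undecidable when added to the warded rules, even with type-consistent arithmetic.
- We *remove type-consistency*. With arbitrary linear arithmetic, both extensions are coNP-complete in data and coNEXPTIME-complete in combined complexity. To our knowledge, decidability was open even for warded rules.
- We add recursive *sum and count aggregates*, which Berent et al. left as future work. They are monotone, range over constants and may be grouped by nulls.
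- We obtain both data complexity bounds for *shy* and *weakly sticky* rules, and undecidability for *guarded* rules.

**Organization.** Section 2 fixes the language and Section 3 reviews earlier work. Section 4 presents the negative results, the two fragments, the algorithm and the dichotomy. Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries

**Bound Datalog$_\mathbb{Z}$ with Existentials.** An *object* is a constant or a null. A predicate has object positions and possibly one final integer position. In the latter case it is either *exact* or a *bound* predicate of type max or min. Interpretations are closed under weakening of bounds: for a max predicate, $A(\mathbf t,k)$ implies $A(\mathbf t,k')$ for all $k'\le k$. Negating values turns min predicates into max predicates, so we use only the latter and omit the operator $\max$. A *rule* has the form

$$B_1,\dots,B_b,\ \Gamma\ \to\ \exists\mathbf z\,H .$$

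Here the $B_j$ are atoms, $\Gamma$ is a set of comparisons $s\le t$, $H$ is one non-exact atom, and $\mathbf z$ consists of object variables. Every other variable occurs in some $B_j$. Following Kaminski et al. [2017], the numeric arguments of the $B_j$ are distinct variables, and conditions on them are placed in $\Gamma$. Such a variable is *exact* or *bound* according to its atom.

A *program* $\mathcal P=D\cup\Sigma$ consists of a finite set $D$ of null-free facts and a finite rule set $\Sigma$. *Fact entailment* asks whether a null-free fact $\alpha$ holds in all models of $\mathcal P$. Integers are written in binary, and data complexity fixes $\Sigma$. We may assume that $\alpha$ is not exact and that $D$ and $\alpha$ use only predicates of $\Sigma$.

**Arithmetic.** A rule is *limit-linear* if each numeric term has the form $k_0+\sum_{i\ge1}k_im_i$, where the $m_i$ are distinct bound variables and the $k_i$ are built from integers and exact variables using $+,-,\times$. The term is *increasing* if $k_1,k_2,\dots$ are nonnegative integers.

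A limit-linear rule is *type-consistent* if its head term, if any, is increasing and each comparison rearranges to $0\le t$ with $t$ increasing. This is the usual condition after min predicates have been eliminated. A *capped* rule may additionally contain *caps* $m\le k$, where $m$ is a bound variable and $k$ contains no bound variable.

**Warded Datalog±.** The *affected* positions of $\Sigma$ form the least set that contains all positions of existential variables and all head positions of variables whose body positions are all affected. A body variable is *harmful* if all its body positions are affected, and *harmless* otherwise. A harmful variable that occurs in the head is *dangerous*. A rule is *warded* if it has no dangerous variable, or if one body atom contains all dangerous variables and shares no harmful variable with another body atom.

## 3 Related Work

Wardedness is due to Arenas et al. [2014] and Gottlob and Pieris [2015]. Without arithmetic, it gives P-complete data and EXPTIME-complete combined complexity [Berger et al., 2019]. Allowing the ward to be joined freely gives weakly frontier-guarded rules, whose data complexity is EXPTIME-complete [Baget et al., 2011]. Multi-warded rules lie between these classes. They resemble the multi-linear rules of Calì et al. [2012a], in which every body atom contains all body variables. Monadic rules include the concept products of Rudolph et al. [2008].

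Kaminski et al. [2017; 2018; 2022] developed limit Datalog$_\mathbb Z$, which has no existential quantifiers. They introduced limit-linearity and type-consistency, and simulated aggregation along an order. We use their lower bounds and their bound on the size of numbers. For caps we adapt the cycle acceleration used in interval analysis [Leroux and Sutre, 2007; Gawlitza et al., 2009], and we do not claim that technique as new.

The closest work is that of Berent et al. [2022]. Their upper bound assumes wardedness and type-consistency, while their undecidability proof multiplies variables. Our proofs do not depend on their algorithm.

Our construction builds on the *freezing* of nulls, which Leone et al. [2019] use for shy rules and Bertossi and Milani [2021] use for weakly sticky rules. We add two ingredients. A frozen null can stand for a witness with the best numeric value. Moreover, in our two fragments a bounded amount of freezing suffices, although nulls are joined and passed on recursively.

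## 4 Arithmetic Beyond Warded Datalog±

**Negative Results.** Decidability of a class of existential rules need not survive the addition of type-consistent arithmetic. Call a rule *guarded* if one body atom contains all object variables of the body.

**Theorem 1.** *Fact entailment is undecidable for a fixed set of guarded, type-consistent rules. It is also undecidable for a fixed set of warded, type-consistent rules if heads may be conjunctions.*

In the first construction, the only rules with more than one body atom are *transfer rules*

$$E(x,y),\ C(x,m)\ \to\ C'(y,m). \tag{T}$$

They let a null inherit several independent numbers from its predecessor. The dichotomy will depend on whether (T) can be simulated.

### 4.1 Two Syntactic Fragments

**Syntax.** The *shape* of a rule is the tuple $(V_1,\dots,V_b;F)$, up to renaming of variables. Here $V_j$ is the set of harmful variables of $B_j$, and $F$ is the set of dangerous variables.

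Two body atoms are adjacent if they share a harmful variable. A connected component, and each of its atoms, is *active* if the component contains a dangerous variable, and *passive* otherwise. Thus a rule is warded exactly when it has at most one active atom. A harmful variable is *exposed* if it is dangerous or occurs in two body atoms.

**Definition 1.** A rule, or its shape, is

- *multi-warded* if every active atom contains all dangerous variables;
- *monadic* if every active atom contains exactly one exposed variable.

For a set $\mathcal S$ of shapes, an *$\mathcal S$-program* is a program in which every rule is warded or has a shape in $\mathcal S$. The set $\mathcal S$ is *tame* if all its shapes are multi-warded, or all its non-warded shapes are monadic.

Every warded rule is multi-warded. Multi-warded rules may have any number of wards, joined on any harmful variables. Monadic rules include products such as $A(x,m),B(y,m')\to R(x,y,m+m')$ with $x$ and $y$ dangerous. A Boolean conjunctive query is a warded rule with a nullary head, so our results on $\mathcal S$-programs cover such queries.

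**Example 1 (Family Control).** We adapt the ownership scenario of Berent et al. Let $\mathit{Shares}$ and $\mathit{Total}$ be exact, and let $\mathit{Less}$ be a strict linear order on persons.

$$
\begin{aligned}
\mathit{Person}(p)&\to\exists f\,\mathit{Family}(f,p)\\
\mathit{Family}(f,p),\ \mathit{Relative}(p,p')&\to \mathit{Family}(f,p')\\
\mathit{Family}(f,p),\ \mathit{Shares}(p,c,k)&\to \mathit{Holds}(f,c,p,k)\\
\mathit{Holds}(f,c,p,m)&\to \mathit{Upto}(f,c,p,m)\\
\mathit{Upto}(f,c,p,m),\ \mathit{Less}(p,p'),\ \mathit{Holds}(f,c,p',m')&\to \mathit{Upto}(f,c,p',m+m')\\
\mathit{Upto}(f,c,p,m),\ \mathit{Total}(c,k),\ k+1\le 2m&\to \mathit{Controls}(f,c)
\end{aligned}
$$

The fifth rule adds up the holdings of an invented family. It is multi-warded, but not warded, because two body atoms share the dangerous variable $f$.

**Aggregation.** More generally, a *sum rule* has the form $A(\mathbf x,\mathbf y,m)\to S(\mathbf x,\mathrm{sum}_{\mathbf y}\,m)$, with distinct variables and max predicates $A,S$. It requires $S(\mathbf a,m_1+\dots+m_r)$ whenever $r\ge1$ and the atoms $A(\mathbf a,\mathbf c_i,m_i)$ hold for distinct tuples $\mathbf c_1,\dots,\mathbf c_r$ of constants of $\mathcal P$. The tuple $\mathbf a$ may contain nulls, and $A$ may depend recursively on $S$. Counting is the case in which each contribution is 1. When computing affected positions, we read a sum rule as $A(\mathbf x,\mathbf y,m)\to S(\mathbf x,m)$.

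### 4.2 Reasoning Algorithm

The algorithm eliminates all object variables and leaves the arithmetic unchanged. For uniformity, we treat object predicates as max predicates, with value 0 in facts and heads and an unused variable in bodies.

**Patterns and Names.** These are defined by simultaneous induction. A *pattern* is a non-exact atom without its numeric argument, whose arguments are constants of $\mathcal P$ or $\alpha$, names, or *blanks* $*_1,*_2,\dots$. Blanks are read existentially. We identify patterns that differ by a renaming of blanks, and number blanks by first occurrence.

If $\pi$ is a pattern with a $j$-th blank, then $\langle\pi,j\rangle$ is a *name*. Informally, it denotes the $j$-th component of a best witness for $\pi$. The *weight* of a name, or of a set of names, is the number of distinct patterns occurring in it at any depth.

The program $\Pi_K$ uses only names of weight at most $K$. It has a unary max predicate $[\pi]$ for each pattern $\pi$ over these names. It contains $[P(\mathbf c)](k)$ for each non-exact fact $P(\mathbf c,k)\in D$, and the following rules.

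- **Instantiation.** Take a rule of $\Sigma$. Replace the object variables of its body by constants, names or blanks, so that no blank occurs in two body atoms. Replace its existential variables by distinct new blanks. Replace its exact variables by integers. If all exact atoms have become facts of $D$, delete them and write each remaining atom $P(\mathbf u,t)$ as $[P(\mathbf u)](t)$.
- **Naming.** $[\pi](m)\to[\pi'](m)$, where $\pi'$ replaces each blank $*_j$ of $\pi$ by $\langle\pi,j\rangle$.
- **Forgetting.** $[\pi](m)\to[\pi'](m)$, whenever $\pi$ results from $\pi'$ by a substitution for the blanks of $\pi'$.

Let $w\ge2$ bound the arities and the number of variables per rule of $\Sigma$.

> **Algorithm 1.** Input: a program $\mathcal P$ and a fact $\alpha=P(\mathbf c,k)$.
> 1. Set $K:=w(w+1)$.
> 2. Construct $\Pi_K$.
> 3. Return whether $\Pi_K$ entails $[\alpha]:=[P(\mathbf c)](k)$.

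The construction is sound for all programs and complete for our fragments.

**Lemma 1.** *For every program $\mathcal P$ and every $K$, if $\Pi_K\models[\alpha]$ then $\mathcal P\models\alpha$.*

**Lemma 2.** *Let $\mathcal S$ be tame, let $\mathcal P$ be an $\mathcal S$-program, and let $K=w(w+1)$. If $\mathcal P\models\alpha$ then $\Pi_K\models[\alpha]$.*

**Lemma 3.** *If $\Sigma$ is capped, then $\Pi_K\models[\alpha]$ is decidable in time polynomial in the size of $\Pi_K$ and $\alpha$.*

These lemmas and a simulation of (T) lead to our main result.

**Theorem 2 (Dichotomy).** *Let $\mathcal S$ be any set of shapes.*

*(i) If $\mathcal S$ is tame, fact entailment for $\mathcal S$-programs has the following complexity.*

| Arithmetic | Data complexity | Combined complexity |
|---|---|---|
| type-consistent or capped | P-complete | EXPTIME-complete |
| limit-linear | coNP-complete | coNEXPTIME-complete |

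*(ii) Otherwise, fact entailment for $\mathcal S$-programs is undecidable, already for a fixed type-consistent rule set.*

The theorem of Berent et al. is the data complexity bound for $\mathcal S=\emptyset$ and type-consistent arithmetic. Part (ii) also shows that the two fragments cannot be merged.

**Corollary 1.** *The bounds of Theorem 2(i) hold for multi-warded programs extended with sum rules.*

Shyness and weak stickiness are not defined by shapes, but the construction applies to them with a different $K$. We impose these conditions on the object arguments only and recall them in Appendix A.

**Theorem 3.** *For shy programs and for weakly sticky programs, fact entailment is P-complete in data complexity with capped arithmetic, and coNP-complete in data complexity with limit-linear arithmetic.*

## 5 Conclusion and Future Work

We classified all extensions of Warded Bound Datalog$_\mathbb Z$ by sets of rule shapes.

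- There are exactly two maximal decidable extensions, for capped and for limit-linear arithmetic alike.
- Both have the same complexity as the corresponding language without existential quantifiers.
- The multi-warded extension supports recursive sums and counts over constants, grouped by nulls.

The dichotomy classifies languages, so an individual program outside both fragments may still be tractable. We have not treated negation or aggregation that ranges over nulls. The degree of our polynomial bound is $O(w^4)$, and an implementation would need to generate names on demand.

## References

- M. Arenas, G. Gottlob, A. Pieris. Expressive languages for querying the Semantic Web. *PODS*, 2014.
- J.-F. Baget, M.-L. Mugnier, S. Rudolph, M. Thomazo. Walking the complexity lines for generalized guarded existential rules. *IJCAI*, 2011.
- L. Berent, M. Nissl, E. Sallinger. Complexity of arithmetic in Warded Datalog±. arXiv:2202.05086, 2022.
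- G. Berger, G. Gottlob, A. Pieris, E. Sallinger. The space-efficient core of Vadalog. *PODS*, 2019.
- L. Bertossi, M. Milani. Extending Sticky-Datalog± via finite-position selection functions. arXiv:2108.00903, 2021.
- A. Calì, G. Gottlob, T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *J. Web Semantics*, 2012a.
- A. Calì, G. Gottlob, A. Pieris. Towards more expressive ontology languages: the query answering problem. *Artificial Intelligence*, 2012b.
- E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys*, 2001.
- T. Gawlitza, J. Leroux, J. Reineke, H. Seidl, G. Sutre, R. Wilhelm. Polynomial precise interval analysis revisited. In *Efficient Algorithms*, 2009.
- G. Gottlob, A. Pieris. Beyond SPARQL under OWL 2 QL entailment regime: rules to the rescue. *IJCAI*, 2015.
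- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. *IJCAI*, 2017. arXiv:1705.06927.
- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, I. Horrocks. Stratified negation in limit Datalog programs. *IJCAI*, 2018. arXiv:1804.09473.
- M. Kaminski, E. V. Kostylev, B. Cuenca Grau, B. Motik, I. Horrocks. The complexity and expressive power of limit Datalog. *J. ACM*, 2022.
- R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research*, 1987.
- N. Leone, M. Manna, G. Terracina, P. Veltri. Fast query answering over existential rules. *ACM Trans. Computational Logic*, 2019.
- J. Leroux, G. Sutre. Accelerated data-flow analysis. *SAS*, 2007.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- S. Rudolph, M. Krötzsch, P. Hitzler. All elephants are bigger than all mice. *Description Logics*, 2008.

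## A Additional Definitions

**Chase Procedure.** The chase is a sequence of *nodes*. Each node carries a ground non-exact atom, whose numeric argument is the *value* of the node. The sequence begins with the non-exact facts of $D$.

Each later node is produced by a rule and an assignment $h$ to its body variables. Under $h$, the comparisons hold, the exact atoms belong to $D$, and every other body atom is *implied* by an earlier node, meaning a node with the same predicate and objects and at least the same value. We fix one such *parent* for each of these atoms. The new node carries the head under $h$, with distinct fresh nulls for the existential variables. These nulls are *born* at that node. Every applicable pair of a rule and an assignment is eventually used.

The downward closure of the chase, together with $D$, is a model that maps homomorphically into every model. Hence $\mathcal P\models\alpha$ exactly when some node implies $\alpha$. Nulls occur only at affected positions, so harmless object variables take constants.

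**Namings.** Let $N(e)$ be the set of nulls in a node $e$. A *naming* $\rho$ is a finite partial map from nulls to names, and its weight is that of its range. The pattern $e[\rho]$ is obtained from $e$ by applying $\rho$ and replacing the remaining nulls injectively by blanks. A pattern $\pi$ obtained from $e$ is *derivable* if $\Pi_K$ entails $[\pi](k)$ for the value $k$ of $e$. By forgetting, if $e[\rho]$ is derivable then so is $e[\rho']$ for every restriction $\rho'$ of $\rho$.

**Shy Rules** [Leone et al., 2019]. A *frontier* variable occurs in both body and head. An existential variable $z$ *attacks* a body variable if it invades all body positions of that variable. Inductively, $z$ *invades* its own positions and the head positions of the variables it attacks. A rule set is *shy* if no attacked variable occurs in two body atoms, and no two distinct frontier variables in different body atoms of a rule are attacked by the same $z$.

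**Weakly Sticky Rules** [Calì et al., 2012b]. From each body position of a frontier variable, draw an ordinary edge to each of its head positions and a special edge to each existential position of that head. The *rank* of a position is the supremum of the number of special edges on walks ending there.

Inductively, mark a body variable if it is missing from the head, or if some body atom of $\Sigma$ with the head's predicate has marked variables at all head positions of that variable. A rule set is *weakly sticky* if each marked variable that occurs more than once in a body has a body position of finite rank.

## B Proofs for Section 4

### B.1 Proof of Theorem 1

Fix a two-counter machine for which halting from the configuration $(q_0,n,0)$ is undecidable [Minsky, 1967]. Each transition $t$ leads from a state $p$ to a state $q$, has a test $c_i>0$ or $c_i=0$, and adds $d_1,d_2\in\{-1,0,1\}$ to the counters. A counter is decremented only when it is tested to be positive.

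We represent $c_i$ by max predicates $C_i^+$ and $C_i^-$ with best values $c_i$ and $-c_i$. The database consists of $S_{q_0}(a)$, $C_1^\pm(a,\pm n)$ and $C_2^\pm(a,0)$. Let $(C_t,k_t)$ be $(C_i^+,1)$ if $t$ tests $c_i>0$, and $(C_i^-,0)$ if it tests $c_i=0$. For each $t$, each $i\in\{1,2\}$ and both signs, take the rules

$$
\begin{aligned}
S_p(x)&\to L_p(x,x), & L_p(x,y),\ C_t(x,m)&\to T_t(y,m),\\
T_t(x,m),\ k_t\le m&\to\exists y\,E_t(x,y), & E_t(x,y)&\to S_q(y),\\
E_t(x,y),\ C_i^\pm(x,m)&\to U_{t,i}^\pm(y,m), & U_{t,i}^\pm(y,m)&\to C_i^\pm(y,m\pm d_i).
\end{aligned}
$$

Add $S_{\mathrm{halt}}(x)\to\mathit{Halt}$ and call the resulting set $\Sigma_0$. It is guarded and type-consistent.

Each null $y$ of the chase is the second argument of exactly one atom $E_t(x,y)$, namely the atom in which it is born. By induction on birth order, each object $x$ represents a reachable configuration $(p,c_1,c_2)$ in the following sense: its only state atom is $S_p(x)$, and $C_i^\pm(x,m)$ holds exactly when $m\le\pm c_i$. Since counters are nonnegative, $x$ receives an $E_t$-successor exactly when $t$ is enabled in that configuration. So $\mathit{Halt}$ is entailed exactly when the machine halts.

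For the second statement, replace the rules for $t$ by one rule. Its body contains $S_p(x)$, the four atoms $C_i^\pm(x,m_i^\pm)$, and the test $1\le m_i^+$ or $0\le m_i^-$. Its head asserts the existence of $y$ with $S_q(y)$ and the four atoms $C_i^\pm(y,m_i^\pm\pm d_i)$. No variable is dangerous, and the same invariant holds. ∎

### B.2 Proof of Lemma 1

Let $I$ be a model of $\mathcal P$. Fix a finite derivation of $[\alpha]$ from $\Pi_K$, including the steps that weaken bounds. Let $M$ be an upper bound on all values in it.

Once the names in $\pi$ are interpreted as objects, call $[\pi](k)$ *true* if some assignment of objects to the blanks turns $\pi$, with value $k$, into an atom of $I$. Such an assignment is a *witness*.

We interpret names by induction on their nesting depth. If $[\pi](k)$ is true for some $k\le M$, choose a witness for the largest such $k$, and interpret $\langle\pi,j\rangle$ as its $j$-th component. Otherwise interpret these names arbitrarily.

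Every fact of the derivation is now true, by induction.

- Database facts, weakening and forgetting are immediate.
- In a naming step, the premise has value at most $M$. The chosen witness therefore attains at least this value.
- In an instantiation step, no blank is shared between body atoms. Their witnesses combine into a match of the original rule in $I$. Since $I$ satisfies that rule, the head is true.

Thus $\alpha\in I$. ∎

### B.3 Proof of Lemma 2

In **Case A** all rules are multi-warded. In **Case B** each rule is warded or monadic. Call a naming $\rho$ with domain $X$ *admissible* if the following holds.

- Case A: its weight is at most $w|X|$ and, if $X\neq\emptyset$, the pattern $c[\rho]$ is derivable for the last node $c$ at which a null of $X$ is born.
- Case B: its weight is at most $w$, and $c[\rho]$ is derivable for every node $c$ at which a null of $X$ is born.

We prove the following statement by induction along the chase.

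> **(†)** If $\rho$ is admissible with domain $X\subseteq N(e)$, then $e[\rho]$ is derivable.

The lemma follows by taking the empty naming and a node that implies $\alpha$.

Statement (†) is clear for database nodes. If a null of $X$ is born at $e$, it is part of admissibility. So assume that $e$ is produced by a rule $\sigma$ and that no null of $X$ is born at $e$. Every null of $X$ is then the value of a dangerous variable of $\sigma$. We call a parent active or passive according to its body atom.

**Claim 1.** *In Case A, if a node $f$ contains nulls $\mu$ and $\nu$, and $\mu$ is born no later than $\nu$, then the birth node of $\nu$ contains $\mu$.*

*Proof.* We use induction on $f$. If $\nu$ is born at $f$, we are done. Otherwise neither null is born at $f$, so both are values of dangerous variables. Any active parent of $f$ contains both, and the induction hypothesis applies to it. ∎

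**Claim 2.** *Let $\mathcal E$ be a nonempty set of parents of $e$, and let $U$ be the set of their nulls. Let $\rho_0$ be the empty naming or, in Case A with all nodes of $\mathcal E$ active, the naming $\rho$. Then $\rho_0$ extends to a naming $\theta$ with domain $U$ such that $f[\theta]$ is derivable for every $f\in\mathcal E$.*

*Proof.* Let $X_0$ be the domain of $\rho_0$. Every node of $\mathcal E$ contains $X_0$. List the birth nodes of the nulls of $U$ in chase order as $c_1,\dots,c_s$. If $X_0\ne\emptyset$, omit those that precede the last birth node of a null of $X_0$, so that this node is $c_1$. We have $s\le|U|\le w$.

Put $U_0=X_0$. For $i\ge1$, let $U_i$ consist of the nulls of $U$ born no later than $c_i$. Then $U_s=U$, and

$$X_0\subseteq N(c_i)\quad\text{and}\quad U_i\setminus U_{i-1}\subseteq N(c_i)\qquad(1\le i\le s). \tag{1}$$

For $X_0=\emptyset$ this is immediate. Otherwise it follows from Claim 1, because each null of $U$ occurs in a node that also contains all of $X_0$.

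Set $\theta_0=\rho_0$ and $\pi_i=c_i[\theta_{i-1}]$. Obtain $\theta_i$ from $\theta_{i-1}$ by giving each $\nu\in U_i\setminus U_{i-1}$ the name $\langle\pi_i,j\rangle$, where $*_j$ is the blank of $\nu$ in $\pi_i$. Put $\theta=\theta_s$. Each step adds at most one pattern, so

$$\operatorname{weight}(\theta)\le\operatorname{weight}(\rho_0)+w\le w|X_0|+w\le K. \tag{2}$$

The same count shows that every name $\langle\pi_i,j\rangle$ has weight at most $K$. Since $c_i$ contains no null born after it, $c_i[\theta]=c_i[\theta_i]$.

We next observe:

> **(∗)** If $c_1[\theta],\dots,c_i[\theta]$ are derivable and $X_0\subseteq Y\subseteq U_i$, then $\theta|_Y$ is admissible.

If $Y=X_0$, this restriction is $\rho_0$. Otherwise $|Y|\ge|X_0|+1$, so (2) gives the weight bound in Case A. In Case B we have $X_0=\emptyset$, and (2) gives weight at most $w$. In both cases the birth nodes that admissibility refers to are among $c_1,\dots,c_i$. Forgetting now proves (∗).

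We show by induction on $i$ that $c_i[\theta]$ is derivable. Let $Y=U_{i-1}\cap N(c_i)$. By (1) and by (∗) for $i-1$, the naming $\theta|_Y$ is admissible. Since $c_i$ precedes $e$, statement (†) shows that $c_i[\theta|_Y]=\pi_i$ is derivable. Naming followed by forgetting gives $c_i[\theta]$.

Finally, let $f\in\mathcal E$. By (∗), the naming $\theta|_{N(f)}$ is admissible. Statement (†) for $f$ gives $f[\theta]$. ∎

We now instantiate $\sigma$. Numeric variables keep the values used in the chase, as do object variables that take constants. It suffices to turn every non-exact body atom into a derivable pattern of its parent, with no blank shared between atoms.

For the passive atoms, use Claim 2 with the empty naming. This gives patterns without blanks. Passive atoms share no harmful variable with the active atoms or the head, so the active atoms can be treated independently. If there are none, then $X=\emptyset$ and the instantiated head is $e[\rho]$. Three cases remain.

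*Case A.* Apply Claim 2 to the active parents and $\rho$, and substitute according to the resulting $\theta$. The instantiated head is $e[\theta]$. Forgetting gives $e[\rho]$.

*Case B, with $\sigma$ warded.* The only active parent $f$ contains $X$, so $f[\rho]$ is derivable by (†). Substitute according to this pattern. Its blanks occur in only one body atom, and the instantiated head is $e[\rho]$.

*Case B, with $\sigma$ monadic.* For each null $\nu$ taken by an exposed variable of an active atom, we choose an admissible naming $\rho_\nu$ with domain $\{\nu\}$. If $\nu\in X$, restrict $\rho$. Otherwise let $c$ be the birth node of $\nu$, and map $\nu$ to $\langle c[\emptyset],j\rangle$, where $*_j$ is its blank. This naming has weight 1. It is admissible by (†) for $c$, followed by naming and forgetting.

For an active parent $f$, use $f[\rho_\nu]$ if its exposed variable takes the null $\nu$, and $f[\emptyset]$ if it takes a constant. These patterns are derivable by (†). Rename their blanks apart. They define a single substitution, because the atoms share only exposed and harmless variables. The instantiated head is $e[\bigcup_\nu\rho_\nu]$. This union extends $\rho$, so forgetting gives $e[\rho]$. ∎

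### B.4 Proof of Lemma 3

Evaluate all ground numeric terms. Let $N$ be the number of predicates of $\Pi_K$. An interpretation is a valuation $v$ that gives each predicate its best value in $\mathbb Z\cup\{\pm\infty\}$.

Consider a rule with body atoms $p_i(m_i)$. Let $c_i$ be the least cap on $m_i$, or $\infty$ if there is none. The rule is *enabled* at $v$ if all $v(p_i)>-\infty$ and its other comparisons hold at $m_i=\min(v(p_i),c_i)$, with the convention $0\cdot\infty=0$. It then *offers* the value of its head term at that point. As the terms are increasing, this is the supremum of the values that the rule derives.

Let $T(v)(p)$ be the maximum of $v(p)$ and all offers to $p$, treating facts as rules with empty body. The operator $T$ is monotone, and its least fixpoint $v^*$ is the least model.

We iterate $T$ from the valuation $-\infty$, with occasional jumps that preserve $v\le v^*$. The *status* of $v$ records the enabled rules, the predicates with value $\infty$, and the finite caps that have been reached, meaning $v(p_i)\ge c_i$. The status only grows, so it changes at most linearly often.

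Suppose that consecutive iterates $v_0,\dots,v_{N+1}$ have the same status and $v_{N+1}\neq v_N$. If a predicate increases from $v_l$ to $v_{l+1}$, with $l\ge1$, then the responsible rule was already enabled at $v_{l-1}$ and offered less. So one summand of its head term grew from $v_{l-1}$ to $v_l$.

Tracing back gives predicates $q_1,\dots,q_{N+1}$ with finite values $v_l(q_l)>v_{l-1}(q_l)$ such that

$$v_{l+1}(q_{l+1})=g_l(v_l(q_l)),\qquad g_l(u)=a_l+k_l\min(u,c_l),\qquad k_l\ge1 .$$

Here $a_l$ is the sum of the other summands at $v_l$, and the cap $c_l$ has not been reached. Monotonicity gives $v^*(q_{l+1})\ge g_l(v^*(q_l))$.

Choose $i<j$ with $q_i=q_j=q$, and put $g=g_{j-1}\circ\dots\circ g_i$. Then $g(u)=\min(A+Bu,\,C)$, where $A+Bu$ is the composition without caps, $B\ge1$, and $C=g(\infty)$. For $u_0=v_i(q)$ we have $g(u_0)=v_j(q)>u_0$. Hence $C>u_0$, and $A+Bu>u$ for all finite $u\ge u_0$. Since $v^*(q)\ge u_0$ and $v^*(q)\ge g(v^*(q))$, it follows that $v^*(q)\ge C$.

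We may therefore raise the value of $q$ to $C$ if it is smaller. If $C=\infty$, the status changes at once. Otherwise $g(C)\le C<A+BC$, so evaluating $g$ at $C$ meets one of its caps. The next $N$ iterations dominate this evaluation, so the status changes within them.

Thus, within every $2N+1$ iterations, the status changes or a fixpoint is found. A fixpoint below $v^*$ equals $v^*$. Each iteration or jump increases the largest bit length by an additive amount that is polynomial in the size of $\Pi_K$. The total time is therefore polynomial. ∎

### B.5 Proof of Theorem 2(i)

**Size of the construction.** Let $n$ be the size of the input and let $K\ge1$. A name of weight at most $K$ is described by a blank index and a list of at most $K$ patterns. Each argument in the list is a constant, a blank, or a reference to a blank of an earlier pattern. There are therefore $(n+wK)^{O(wK)}$ such names, and $\Pi_K$ can be constructed in time

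$$(n+wK)^{O(w^2K)}. \tag{3}$$

For $K=w(w+1)$ this is $n^{O(w^4)}$, which is polynomial for fixed $\Sigma$ and singly exponential in general.

**Upper bounds.** By Lemmas 1 and 2, $\mathcal P\models\alpha$ exactly when $\Pi_K\models[\alpha]$. For capped arithmetic, Lemma 3 completes the proof.

For limit-linear arithmetic, $\Pi_K$ is a *semi-ground* limit-linear program, meaning that all its variables are bound variables. We use the bound of Kaminski et al. [2018, Lemma 8] on the least model of such a program. The bit length of its finite values is polynomial in the number of rules and the bit length of the input integers, and at most exponential in the maximal rule size, where an integer counts as one symbol.

To verify non-entailment, guess a valuation within this bound and check that it refutes $[\alpha]$ and satisfies every rule. A violation of a rule is a solution of an integer linear system in at most $w$ variables. Its existence can be decided in time $2^{\mathrm{poly}(w)}$ times a polynomial in the size of the system [Kannan, 1987]. This gives coNP in data and coNEXPTIME in combined complexity.

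**Lower bounds.** Rule sets without existential variables are warded. Plain Datalog is P-hard in data and EXPTIME-hard in combined complexity [Dantsin et al., 2001]. Limit-linear Datalog$_\mathbb Z$ is coNP-hard and coNEXPTIME-hard, respectively [Kaminski et al., 2017, Theorem 21]. ∎

### B.6 Proof of Theorem 2(ii)

Every rule of $\Sigma_0$ from Appendix B.1 is a transfer rule or has a single body atom, and rules of the latter kind are always warded. We replace each transfer rule (T) by rules that have a single body atom or a shape in $\mathcal S$.

For every predicate $P$ with object positions, including the fresh ones below, we also add $\mathit{Never}\to\exists z\,P(z,\dots,z)$, with value 0 where needed. The nullary fact $\mathit{Never}$ is not in the database, so these rules never fire. They make all object variables harmful.

**The gadget.** Take a shape $(V_1,\dots,V_b;F)\in\mathcal S$, a variable $v\in F$ and an index $j$. Regard each of these sets as a tuple. Let $g$ map $v$ to $y$ and every other variable to $x$. For atoms $\mathit{In}$ and $\mathit{Out}$ with numeric argument $m$, the gadget consists of the following rules, where the $Q_l$ and $H$ are fresh:

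$$
\begin{aligned}
E(x,y)&\to Q_l(g(V_l))\qquad(l\ne j),\\
\mathit{In}&\to Q_j(g(V_j),m),\\
Q_1(V_1),\dots,Q_j(V_j,m),\dots,Q_b(V_b)&\to H(F,m),\\
H(g(F),m)&\to\mathit{Out}.
\end{aligned}
$$

The third rule has exactly the given shape. The gadget entails the rule $E(x,y),\mathit{In}\to\mathit{Out}$.

In each case below, the gadgets therefore entail (T). We show conversely that every model of (T) satisfies the gadgets once the fresh predicates are interpreted minimally. So the replacement preserves entailment of $\mathit{Halt}$.

**Case 1.** *Some shape in $\mathcal S$ has variables $v\in F$ and $u\neq v$ and indices $i,j$ such that $u,v\in V_i$ and $v\notin V_j$, and either $u\in V_j$, or both $u\in F$ and $V_j\cap F\ne\emptyset$.*

Use $\mathit{In}=C(x,m)$ and $\mathit{Out}=C'(y,m)$. Let $h$ be a match of the third rule whose result triggers the fourth. The atom $Q_i$ forces $E(h(u),h(v))$. The atom $Q_j$ forces all variables of $V_j$ to take one value $a$ with $C(a,h(m))$.

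We have $a=h(u)$, either because $u\in V_j$ or because the fourth rule equates all variables of $F\setminus\{v\}$. Thus $C'(h(v),h(m))$ already follows from (T).

**Case 2.** *Case 1 does not apply.* Then, in every shape of $\mathcal S$, a dangerous variable $v$ occurs in all atoms of its component. Otherwise an atom containing $v$ would be adjacent to one not containing it, which is Case 1.

Since $\mathcal S$ is not tame, it has a shape that is not multi-warded. By the preceding observation, this shape has two active components. Take a dangerous variable $v$ from one, and a set $V_j$ containing a dangerous variable from the other. Use the gadget with $\mathit{In}=C(x,m)$ and $\mathit{Out}=G(x,y,m)$, where $G$ is fresh. In the minimal interpretation, $G(a,a',k)$ implies $C(a,k)$.

The set $\mathcal S$ also has a shape that is neither warded nor monadic. In that shape, some active $V_i$ contains a dangerous variable $v$ and a second exposed variable $u$. If $V_i$ were alone in its component, then $u$ would be dangerous and there would be another active component, which is Case 1.

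So the component contains a second atom. Whether $u$ is shared or dangerous, some $V_j$ with $j\ne i$ in this component contains $u$, and it also contains $v$. Use a second gadget for this shape, with $\mathit{In}=G(x,y,m)$ and $\mathit{Out}=C'(y,m)$.

For a match $h$ of its third rule, $Q_i$ forces $E(h(u),h(v))$. The atom $Q_j$ forces $G(h(u),h(v),h(m))$, and hence $C(h(u),h(m))$. Again the output follows from (T). ∎

### B.7 Proof of Corollary 1

For each sum rule, add fresh database relations $\mathit{Dom}$ and $\mathit{Less}$. They hold all $|\mathbf y|$-tuples of constants of $\mathcal P$ and a strict linear order on these tuples. With a fresh max predicate $R$, replace the sum rule by

$$
\begin{aligned}
A(\mathbf x,\mathbf y,m),\ \mathit{Dom}(\mathbf y)&\to R(\mathbf x,\mathbf y,m),\\
R(\mathbf x,\mathbf y,m),\ \mathit{Less}(\mathbf y,\mathbf y'),\ A(\mathbf x,\mathbf y',m')&\to R(\mathbf x,\mathbf y',m+m'),\\
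R(\mathbf x,\mathbf y,m)&\to S(\mathbf x,m).
\end{aligned}
$$

Every model of the new program satisfies the sum rule, by adding the contributions in increasing order of their tuples. Every model of the old program extends to a model of the new one, by interpreting the fresh predicates minimally.

The affected positions of the old predicates do not change. All harmful variables of the new rules lie in $\mathbf x$, and every body atom containing one of them contains all of $\mathbf x$. So these rules are multi-warded, and they are type-consistent.

The database grows polynomially for fixed $\Sigma$ and at most exponentially in general, while $w$ grows linearly. By (3), the bounds of Appendix B.5 still apply. ∎

### B.8 Proof of Theorem 3

Rule sets without existential variables are shy and weakly sticky, which gives the lower bounds. For the upper bounds, by Lemma 1 and the analysis in Appendix B.5, it suffices to prove completeness of $\Pi_K$ for some $K$ that depends only on $\Sigma$.

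**Shy rules.** Take $K=1$. We show by induction that $e[\emptyset]$ is derivable for every node $e$. A variable can take a null created for $z$ only if $z$ attacks it. Hence variables shared between body atoms take constants. The patterns $f[\emptyset]$ of the parents, with blanks renamed apart, therefore define an instantiation. Two frontier variables that take the same null lie in the same body atom and receive the same blank. So the instantiated head is $e[\emptyset]$.

**Weakly sticky rules.** The *depth* of a null is one more than the largest depth of an older null in its birth node, and is 1 if there is none. By induction along the chase, a null of depth $t$ occurs only at positions of rank at least $t-1$. Choose $d\ge1$ larger than every finite rank. Call a null *small* if its depth is at most $d$, and *large* otherwise. Large nulls never occur at positions of finite rank.

Name the small nulls in birth order. A small null born at $c$ receives the name $\langle\pi_c,j\rangle$, where $*_j$ is its blank in the pattern $\pi_c$. This pattern is obtained from $c$ by replacing the older nulls, which are all small, by their names and the newborn nulls by blanks. All these names have weight at most $K=(w+1)^d$.

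Let $e^\circ$ be the pattern of a node $e$ in which small nulls carry these names and each *occurrence* of a large null has its own blank.

Fix a node $e_0$ that implies $\alpha$. In the steps producing $e_0$ and its ancestors, no unmarked variable takes a null. This holds at $e_0$ because unmarked variables occur in the head, which is null-free. If an unmarked variable took a null in the step producing a parent, then by the definition of marking an unmarked variable would take that null in the step producing the child.

Consequently, a variable that takes a large null in one of these steps is marked and has no body position of finite rank. It therefore occurs only once in the body.

We now show by induction that $e^\circ$ is derivable for $e_0$ and all its ancestors. By the preceding paragraph, the patterns $f^\circ$ of the parents, with blanks renamed apart, define an instantiation. If small nulls are born at $e$, the instantiated head is $\pi_e$, and naming gives $e^\circ$. Otherwise forgetting gives $e^\circ$. For $e=e_0$ this yields $\Pi_K\models[\alpha]$. ∎
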